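\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Sublinear Time Kernel Sums\\ With and Without Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider approximating the sum of the entries of an $n\times n$ kernel matrix, with entries in $[0,1]$ and unit diagonal, to within a factor $1\pm\eps$. Backurs, Indyk, Musco and Wagner showed that sublinear time suffices if the kernel has a fast kernel density estimation (KDE) data structure.

We obtain sublinear time without such a structure, for every kernel that has random features. This covers all nonnegative shift-invariant kernels whose spectral measure can be sampled. The algorithm uses $\tO(n^{4/5}/\eps^2)$ kernel and feature evaluations, and we prove that the exponent $4/5$ is optimal. Tuned for running time, it takes $n^{6/7+o(1)}/\eps^2$ evaluations and operations in total.

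When KDE with query time $d/\mu^p$ is available, we improve the best published running time from $\tO(dn^{(1+p)/2}/\eps^4)$ to $\tO(d(\sqrt n/\eps)^{1+p}+d\sqrt n/\eps^2)$. This is optimal among black-box reductions for $\eps\ge n^{-1/4}$, and we give a sharper bound for smaller $\eps$. Both algorithms rest on one inequality for the row sums of a positive semidefinite matrix.
\end{abstract}

\section{Introduction}

A kernel $k$ assigns a similarity to each pair of points in $\R^d$, and a dataset $x_1,\dots,x_n$ gives rise to the kernel matrix $K_{ij}=k(x_i,x_j)$. We consider the usual case in which $K$ is positive semidefinite (PSD), has entries in $[0,1]$, and has unit diagonal. Writing $K$ down takes quadratic time. Under the Strong Exponential Time Hypothesis, nearly that much is needed just to compute the sum $s(K)=\sum_{i,j}K_{ij}$ to very high precision \cite{BIS}.

Moderate precision is far cheaper. Since $s(K)\ge n$, sampling $O(n/\eps^2)$ entries gives a $1\pm\eps$ approximation, and this is optimal if one can only read entries \cite{BEMT}. Backurs, Indyk, Musco and Wagner \cite{BIMW} went below linear time by assuming a data structure for kernel density estimation (KDE). If densities above $\mu$ can be estimated in time $d/\mu^p$, their main theorem approximates $s(K)$ in time
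\[
\tO\Big(d\,n^{\frac{2+5p}{4+2p}}\big/\eps^{\frac{8+6p}{2+p}}\Big).
\]
Shah, Silwal and Xu \cite{SSX} lowered this to $\tO(dn^{(1+p)/2}/\eps^4)$.

Two questions remain. High-dimensional KDE structures with $p<1$ rely on the geometry of particular kernels. Is sublinear time possible without them? And when one is available, what is the most that can be extracted from it?

\paragraph{Our results}
We answer both questions; see Table~\ref{tab}.
\begin{enumerate}
\item Suppose only that $k(x,y)=\E[\phi(x)\phi(y)]$ for a random feature $\phi$ with bounded fourth moments. Then $s(K)$ can be approximated from
\[
\tO(n^{4/5}/\eps^2)
\]
evaluations of $k$ and $\phi$ (Theorem~\ref{thm:feat}). Even a constant factor approximation needs $\Omega((n/\log n)^{4/5})$ evaluations (Theorem~\ref{thm:featlb}). If an evaluation takes $O(d)$ time, another parameter setting gives total time $dn^{2\omega/(3+\omega)+o(1)}/\eps^2$, where $\omega$ is the matrix multiplication exponent. The exponent of $n$ is below $0.884$ by $\omega<2.372$ \cite{ADW}, and is at most $6/7+o(1)$ by the recent bound $\omega\le9/4$ \cite{OAI,Pass}.

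\item Under the KDE assumption of \cite{BIMW,SSX}, and for $\eps\ge n^{-1/2}$, the sum can be approximated in time
\[
\tO\left(d\Big(\frac{\sqrt n}{\eps}\Big)^{1+p}+d\min\Big\{\frac{\sqrt n}{\eps^2},\frac{n^{1-p}}{\eps^{4p}}\Big\}\right)
\]
(Theorem~\ref{thm:kde}). The factor multiplying $n^{(1+p)/2}$ thus drops from $\eps^{-4}$ to $\eps^{-1-p}$. For $\eps\ge n^{-1/4}$ no black-box reduction to KDE does better, up to logarithmic factors (Theorem~\ref{thm:kdelb}). For smaller $\eps$ the bound can fall polynomially below the Monte Carlo rate $\sqrt n/\eps^2$. For example, the Gaussian kernel has $p=0.173+o(1)$ \cite{CKNS}. At $\eps=n^{-1/3}$ we need time $O(dn^{1.06})$, while $\sqrt n/\eps^2=n^{7/6}$ and the bound of \cite{SSX} is about $dn^{1.92}$.
\end{enumerate}
The first result enlarges the class of kernels with sublinear algorithms; it does not lower the exponent for the Gaussian kernel. The second has the same exponent of $n$ as \cite{SSX} when $\eps$ is constant.

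\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Earlier bound & This paper & Oracle lower bound\\ \hline
Random features, evaluations & $n/\eps^2$ & $n^{4/5}/\eps^2$ & $n^{4/5}$\\
Random features, time & $n/\eps^2$ & $n^{6/7+o(1)}/\eps^2$ & $n^{4/5}$\\
KDE, time ($\eps\ge n^{-1/4}$) & $n^{(1+p)/2}/\eps^4$ & $(\sqrt n/\eps)^{1+p}+\sqrt n/\eps^2$ & matching\\ \hline
\end{tabular}
\caption{Cost of approximating $s(K)$, omitting logarithmic factors and the cost of one evaluation.}\label{tab}
\end{table}

\paragraph{Application}
In \cite{BIMW}, the kernel alignment of two matrices is estimated provided that three product kernels have fast KDE structures. Random features are preserved under products, so we get sublinear time for \emph{any} two kernels that have them (Corollary~\ref{cor}).

\paragraph{Related work}
Relative error KDE in high dimensions is developed in \cite{CS,BCIS,CKNS,GW}. Random Fourier features are due to Rahimi and Recht \cite{RR}. They give KDE with additive error (see \cite{MSW} for recent bounds), but the average entry of $K$ may be $1/n$, which is too small for that guarantee to help. We know of no earlier sublinear algorithm for $s(K)$ that applies to all nonnegative shift-invariant kernels.

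Several of our tools are borrowed. Sampling a submatrix, bounding row sums through the PSD property, and treating heavy rows separately come from \cite{BIMW} and were refined in \cite{SSX}. Trees of KDE structures appear in \cite{BIMW}, and Bakshi et al.~\cite{BIKSZ} descend such trees to sample entries. Finding large inner products by aggregating groups of vectors and multiplying matrices is Valiant's method \cite{Val}; our version is close to those in \cite{KKK,CD,Alm}.

\paragraph{Our Techniques: Random Features}
Suppose $s(K)\approx n$. Entries below $\delta$ can be handled by $n\delta$ uniform samples. Entries near $\tau>\delta$ can be detected using $1/\tau^2$ features per point. If all row sums were similar, $\sqrt{n\tau}$ sampled points would suffice for these entries, and balancing $n\delta$ against $\sqrt{n\delta}/\delta^2$ would give $n^{4/5}$.

The obstacle is that as few as $\sqrt n$ rows may hold a constant fraction of the sum. A sample of size $\sqrt{n\tau}$ misses them, and the known row sum bound does not help below sample size $\sqrt n$. We show that rows with sum about $R$ must, in aggregate, get much of it from entries of size at least $R^2/s(K)$. The heavier a row is, the cheaper it is to recognize. So we start with $\sqrt n$ points and repeatedly halve the sample, exempting the rows recognized as heavy.

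\paragraph{Our Techniques: Density Estimation}
The same inequality shows that heavy rows get much of their sum from heavy columns. We can therefore test a row against a small set of heavy columns, where the relevant density is large and KDE is fast. This reduces the unavoidable sample of $\sqrt n/\eps^2$ points to $\sqrt n/\eps$ weighted points. Expensive queries are made only on sets of the latter size.

\section{Preliminaries}

We write $s=s(K)$, $r_i=\sum_jK_{ij}$, and $K(U,V)=\sum_{i\in U,j\in V}K_{ij}$. The notation $\tO$ hides powers of $\log(n/\eps)$. ``With high probability'' (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. We assume unit-cost arithmetic, random access to the input, and that $n$ exceeds a large constant. A \emph{sample of rate $q$} contains each index independently with probability $q$. It can be drawn in time proportional to its size by skipping geometric gaps.

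\begin{definition}[Nice Kernel \cite{BIMW}]
A kernel is \emph{nice} if it is positive definite, takes values in $[0,1]$, and has $k(x,x)=1$ for all $x$.
\end{definition}

For a nice kernel, $n\le s\le n^2$, and Cauchy--Schwarz gives $r_i=e_i^TK\one\le\sqrt s$.

\begin{definition}[Random Features]\label{def:feat}
A kernel \emph{has random features} if we can draw independent copies of a random real function $\phi$ with $\E[\phi(x)\phi(y)]=k(x,y)$ and $\E[\phi(x)^4]\le\kappa$ for a known constant $\kappa$. An \emph{evaluation} is one draw of $\phi$, one value $\phi(x_i)$, or one entry $K_{ij}$.
\end{definition}

Every continuous shift-invariant nice kernel has the features $\sqrt2\cos(\langle\zeta,x\rangle+\psi)$, where $\zeta$ follows its spectral measure and $\psi$ is a uniform phase \cite{RR}. Evaluations take $O(d)$ time for, e.g., $\prod_a f(x_a-y_a)$ with $f(u)=\cos^2u$, $(\sin u/u)^2$ or $1/(1+u^2)$. Polynomial kernels of any even degree $m$ on the unit sphere also qualify: a Gaussian tensor-train projection of rank $m$ has constant $\kappa$ and costs $O(m^3d)$ per evaluation \cite{RRa}.

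\begin{definition}[Fast KDE]\label{def:kde}
A kernel \emph{has KDE exponent} $p\in[0,1]$ if it can be evaluated in $O(d)$ time and the following holds. Given $m$ points $y_1,\dots,y_m$ and $\mu\in(0,1]$, we can build a data structure in time $\tO(dm/\mu^p)$. On a query $y$ with density $\rho=\frac1m\sum_jk(y,y_j)$, it takes time $\tO(d/\mu^p)$ and w.h.p.\ returns a value in $[\rho,2\rho+\mu]$.
\end{definition}

This is the assumption of \cite{BIMW} at constant accuracy, in the form used by \cite{SSX}, which spells out the behavior on densities below $\mu$.

Both algorithms work with a guess $t$ for $s$. A \emph{trial} is a procedure that, given any $t\in[s,n^2]$, returns $s\pm\eps t/8$ with probability at least $2/3$.

\begin{lemma}\label{lem:guess}
For $\eps\le 1$, $O(\log^2n)$ trials suffice to compute $(1\pm\eps)s$ w.h.p.
\end{lemma}
\begin{proof}
Start from $t=n^2$ and let $\hat s$ be the median of $O(\log n)$ trials. If $\hat s\ge3t/8$, then $s\ge t/4$ and we output $\hat s$. Otherwise $s\le t/2$, and we halve $t$ and repeat. Since $s\ge n$, there are $O(\log n)$ rounds.
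\end{proof}

From now on $n\le s\le t\le n^2$. A trial that overruns its budget can be aborted, so it suffices to bound its cost in expectation or with large constant probability.

\section{Sublinear Time Kernel Sum from Random Features}

\begin{theorem}\label{thm:feat}
Let $K$ be the matrix of a nice kernel with random features on $n$ points. For any $\eps\in(0,1)$ and $\delta\in[n^{-1/5},1]$, we can compute $(1\pm\eps)s(K)$ w.h.p.\ using $\tO(n\delta/\eps^2)$ evaluations and $\tO\big((n\delta+(n/\delta)^{\omega/3+o(1)})/\eps^2\big)$ other operations.
\end{theorem}

The choice $\delta=n^{-1/5}$ gives $\tO(n^{4/5}/\eps^2)$ evaluations, and the other operations are still sublinear in $n$ because $2\omega/5<1$. The choice $\delta=n^{-(3-\omega)/(3+\omega)}$ makes both costs $n^{2\omega/(3+\omega)+o(1)}/\eps^2$. This theorem and Theorem~\ref{thm:kde} both depend on the following inequality.

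\begin{lemma}[Heavy Rows Have Witnesses]\label{lem:key}
Let $H\subseteq[n]$, $\tau\ge0$ and $R>0$. Put $h_i=\sum_{j\in H:\,K_{ij}>\tau}K_{ij}$. Then
\[
\sum_{i\in H}r_i^2e^{-h_i/R}\le s\big(R+\sqrt{\tau s}\big).
\]
\end{lemma}
\begin{proof}
Let $f_i=r_ie^{-h_i/R}$ for $i\in H$ and $f_i=0$ otherwise. The left side is $W=f^TK\one$, and $W^2\le s\cdot f^TKf$ because $K$ is PSD. Entries at most $\tau$ contribute at most $\tau(\sum_if_i)^2\le\tau s^2$ to $f^TKf$. By symmetry and $f_if_j\le(f_i^2+f_j^2)/2$, the other entries contribute at most
\[
\sum_{i\in H}f_i^2h_i=\sum_{i\in H}r_i^2e^{-h_i/R}\cdot h_ie^{-h_i/R}\le RW.
\]
Hence $W^2\le\tau s^3+sRW$, which implies $W\le sR+\sqrt{\tau s^3}$.
\end{proof}

\subsection{The Estimator}\label{sec:est}

We would like to sample each row with probability proportional to its sum. The following weak substitute for the set $\{i:r_i\ge R\}$ turns out to be enough.

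\begin{definition}[Filter]
An \emph{$R$-filter} is a random set $F\subseteq[n]$ with $\E|F|=O(t/R)$ and $\E\sum_{i\notin F}r_i^2=O(tR)$.
\end{definition}

Fix an accuracy $\eta\in(0,1]$ and a depth $J\ge0$. For $0\le\ell\le J$ set
\[
R_\ell=2^{-\ell}\sqrt t,\qquad q_\ell=\min\{1,R_\ell/(\eta^2t)\}.
\]
Let $F_\ell$ be an $R_\ell$-filter. We take $F_0=\emptyset$, which qualifies since $r_i\le\sqrt t$. Let $\ell(i)$ be the largest $\ell\le J$ with $i\notin F_0\cup\dots\cup F_\ell$. Independently of the filters, draw independent uniform $u_i\in[0,1]$, and define
\[
U_\ell=\{i:u_i\le q_\ell\},\qquad w_i=\one[u_i\le q_{\ell(i)}]/q_{\ell(i)}.
\]

To compute the sparse vector $w$, we generate $U_0$ with its labels $u_i$, and for each $1\le \ell\le J$ we \emph{test the members of $U_{\ell-1}$ for membership in $F_\ell$}. These tests determine $\ell(i)$ for $i\in U_J$. For $i\in U_{\ell-1}\setminus U_\ell$, they either determine $\ell(i)$ or show that $\ell(i)\ge\ell$, in which case $w_i=0$.

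\begin{lemma}\label{lem:var}
In expectation, $w$ has $O(J/\eta^2)$ nonzero coordinates outside $U_J$. Let $w'$ be an independent copy of $w$, with its own filters, and let $G$ satisfy $0\le G_{ij}\le\min\{K_{ij},\gamma\}$. Then
\[
\E[w^TGw']=s(G),\qquad \Var[w^TGw']\le O\big((J+1)\eta^2t^2\big)+\gamma t/q_J^2.
\]
\end{lemma}
\begin{proof}
A nonzero coordinate outside $U_J$ lies in $U_{\ell-1}\cap F_\ell$ for some $\ell\ge1$. This set has expected size $q_{\ell-1}\cdot O(t/R_\ell)=O(1/\eta^2)$.

Given the filters, the $w_i$ are independent with mean $1$. So $a=w-\one$ has uncorrelated, mean zero coordinates, with variances $v_i=\E[1/q_{\ell(i)}-1]\le1/q_J$. Since $1/q_\ell-1\le\eta^2t/R_\ell$ and $i\notin F_{\ell(i)}$,
\[
\sum_iv_ir_i^2\le\sum_{\ell=0}^J\frac{\eta^2t}{R_\ell}\,\E\sum_{i\notin F_\ell}r_i^2=O\big((J+1)\eta^2t^2\big).
\]
With $a'=w'-\one$, expand $w^TGw'=s(G)+a^TG\one+\one^TGa'+a^TGa'$. The last three terms are uncorrelated and have mean zero. The two linear terms each have variance at most $\sum_iv_ir_i^2$. The bilinear term has variance $\sum_{i,j}v_iv_jG_{ij}^2\le\gamma t/q_J^2$.
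\end{proof}

In this section we use a filter that depends only on large entries.

\begin{lemma}\label{lem:filter}
Let $\tau=R^2/t$, and let $\lambda_1,\dots,\lambda_n$ be independent and uniform in $[0,1]$. Then
\[
F=\{i:\text{some $j$ has $K_{ij}>\tau$ and $\lambda_j\le K_{ij}/R$}\}
\]
is an $R$-filter.
\end{lemma}
\begin{proof}
We have $\Pr[i\in F]\le r_i/R$, so $\E|F|\le t/R$. Apply Lemma~\ref{lem:key} with $H=[n]$. By independence $\Pr[i\notin F]\le e^{-h_i/R}$, so $\E\sum_{i\notin F}r_i^2\le s(R+\sqrt{\tau s})\le2tR$.
\end{proof}

\subsection{Computing the Estimator}

Testing the filters and evaluating the estimator both reduce to the following task.

\begin{lemma}[Listing Large Entries]\label{lem:list}
Let $n^{-1/5}\le\delta\le\tau\le\sigma\le1$. Let $U$ and $V$ be independent samples of rates $2\sqrt{\tau/t}$ and $2\sigma/\sqrt{\tau t}$. We can list w.h.p.\ all entries of $K$ in $U\times V$ that exceed $\sigma$. The expected cost is $\tO(n\delta)$ evaluations and $\tO(n\delta+(n/\delta)^{\omega/3+o(1)})$ other operations.
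\end{lemma}
\begin{proof}
Put $m_1=\sqrt{n\tau}$, $m_2=\sigma\sqrt{n/\tau}$ and $b=\lceil(n/\delta)^{1/3}\rceil$. Then $(n/\delta)^{1/3}\le n^{2/5}\le m_1\le m_2$. As $t\ge n$, w.h.p.\ $|U|\le4m_1$ and $|V|\le4m_2$; otherwise we give up. Split $U$ into $b$ groups of size at most $g_1=\lceil4m_1/b\rceil$, and $V$ into $b$ groups of size at most $g_2=\lceil4m_2/b\rceil$. Since $m_1m_2=n\sigma$,
\[
D:=\lceil256\kappa g_1g_2/\sigma^2\rceil=O\big(n/(\sigma b^2)\big)=O(b).
\]

In one round, draw features $\phi_1,\dots,\phi_D$ and independent uniform signs $(\xi_i)_{i\in U}$, $(\xi'_j)_{j\in V}$. For every pair of groups $P\subseteq U$, $P'\subseteq V$, compute
\[
X=\frac1D\sum_{a=1}^D\Big(\sum_{i\in P}\xi_i\phi_a(x_i)\Big)\Big(\sum_{j\in P'}\xi'_j\phi_a(x_j)\Big).
\]
The inner sums take $O(m_2D)=O(n^{5/6}\delta^{1/6})=O(n\delta)$ evaluations in all, using $\tau\ge\delta\ge n^{-1/5}$. The values $X$ are then the entries of one $b\times D\times b$ matrix product, which costs $b^{\omega+o(1)}$ operations.

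Given the signs, $X$ has mean $Y=\sum_{i\in P,j\in P'}\xi_i\xi'_jK_{ij}$. Averaging the conditional variance over the signs,
\[
\E(X-Y)^2\le\frac1D\sum_{i\in P,j\in P'}\E[\phi(x_i)^2\phi(x_j)^2]\le\frac{\sigma^2}{256}.
\]
So $|X-Y|<\sigma/4$ with probability at least $15/16$. We use this in two cases.

\paragraph{Case $K_{ij}>\sigma$ for some $(i,j)\in P\times P'$.}
Fix all signs except $\xi_i,\xi'_j$. The average of $\xi_i\xi'_jY$ over their four values is $K_{ij}$. Thus $|Y|>\sigma$ with probability at least $1/4$, and $|X|>\sigma/2$ with probability at least $3/16$.

\paragraph{Case $K(P,P')\le\sigma/4$.}
Here $|Y|\le\sigma/4$, so $|X|>\sigma/2$ with probability at most $1/16$.

\medskip
Run $O(\log n)$ rounds, and read all of $P\times P'$ if $|X|>\sigma/2$ in at least $1/8$ of them. W.h.p.\ we read every block of the first kind and none of the second, hence at most $4K(U,V)/\sigma$ blocks. Since $\E K(U,V)=4\sigma s/t\le4\sigma$, the expected number of entries read is $O(g_1g_2)=O(b)$.
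\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feat}]
We may assume $\eps\ge1/n$, since otherwise we can read all of $K$. Round $\delta$ up to the form $4^{-L}$. Write $K=G_*+\sum_{J=0}^{L-1}G_J$, where $G_*$ holds the entries at most $\delta$ and $G_J$ those in $(4^{-J-1},4^{-J}]$. We estimate the sums of these pieces independently.

For $G_*$, use $n^2$ times the mean of $\lceil n\delta\rceil$ uniformly random entries. This is unbiased, with variance at most $n^2\cdot\delta s/(n\delta)\le t^2$.

For $G_J$, use $w^TG_Jw'$ with depth $J$, accuracy $\eta=1$, and the filters of Lemma~\ref{lem:filter}. Now $q_J^2=4^{-J}/t$, so Lemma~\ref{lem:var} with $\gamma=4^{-J}$ bounds the variance by $O(t^2\log n)$. We compute this estimate in three steps.
\begin{enumerate}
\item To test $U_{\ell-1}$ against $F_\ell$, put $\tau=4^{-\ell}$. For each $\sigma\in\{\tau,2\tau,\dots,1/2\}$, apply Lemma~\ref{lem:list} to $U_{\ell-1}$ and $V=\{j:\lambda_j\le2\sigma/R_\ell\}$. These sets are independent and have the required rates. Any $j$ that places $i$ in $F_\ell$ has $K_{ij}\in(\sigma,2\sigma]$ for some such $\sigma$, and then lies in $V$. Only labels $\lambda_j\le1/R_\ell$ need to be generated. Doing this for both copies yields $w$ and $w'$.
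\item List the nonzero entries of $G_J$ in $U_J\times U'_J$, by Lemma~\ref{lem:list} with $\tau=\sigma=4^{-J-1}$.
\item Read all remaining entries indexed by the supports of $w$ and $w'$. We have $\E|U_J|\le\sqrt n$, and each support has $O(\log n)$ further elements in expectation. By independence, the expected cost is $\tO(\sqrt n)$.
\end{enumerate}
Adding the pieces gives an unbiased estimator of $s$ with variance $O(t^2\log^2n)$, computed correctly w.h.p.\ by $O(\log^3n)$ calls to Lemma~\ref{lem:list}. By Chebyshev's inequality, the mean of $O(\eps^{-2}\log^2n)$ copies is a trial. Lemma~\ref{lem:guess} finishes the proof.
\end{proof}

\subsection{Evaluation Complexity Lower Bound}

Here the algorithm learns about the input only through adaptively chosen values $K_{ij}$ and $\phi_a(x_i)$, where $\phi_1,\phi_2,\dots$ are independent features. All other computation is free.

\begin{theorem}\label{thm:featlb}
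Fix $C\ge1$. An algorithm that estimates $s(K)$ within a factor $C$ with probability $2/3$, for every nice kernel with $\{\pm1\}$-valued features, needs $\Omega((n/\log n)^{4/5})$ evaluations.
\end{theorem}
\begin{proof}
We use a binary version of the sparse spiked covariance model. Set
\[
\delta=(n\log^4n)^{-1/5},\qquad\theta=\sqrt\delta,\qquad q=2C/\sqrt{n\delta},\qquad Q=\lfloor cn\delta\rfloor,
\]
for a small constant $c$. A set $S\subseteq[n]$ defines an instance as follows. Each feature $\phi_a$ has a hidden uniform sign $\xi_a$. Given $\xi_a$, the values $\phi_a(x_i)\in\{\pm1\}$ are independent, with mean $\theta\xi_a$ if $i\in S$ and mean $0$ otherwise. So the off-diagonal entries of $K$ are $\delta$ on $S\times S$ and $0$ elsewhere.

If $S=\emptyset$ then $s=n$. If $S$ is a sample of rate $q$, then $s>C^2n$ with probability $1-o(1)$. It suffices to show that the transcripts of a deterministic $Q$-query algorithm in these two cases are within total variation distance $1/4$. We may assume that it never repeats a query, never asks for a diagonal entry, and uses only $\phi_1,\dots,\phi_Q$.

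Consider the \emph{blind run}, in which every entry query is answered by $0$. Let $T_u$ be its transcript after $u$ queries, let $P_S$ be its law for a fixed $S$, and let $\Lambda_S=P_S(T_u)/P_\emptyset(T_u)$. By Bayes' rule, under $P_S$ the conditional mean of the next answer $\phi_a(x_j)$ is
\[
m_S=\theta\cdot\one[j\in S]\cdot\tanh(\theta'M_{a,S}),\qquad\theta'=\operatorname{artanh}\theta\le2\theta,
\]
where $M_{a,S}$ is the sum of the earlier answers for $\phi_a$ at indices in $S$. Call a feature query a \emph{hit} if its index is in $S$. Call a time \emph{good} if
\[
\Lambda_S\le2\Lambda_{S\setminus I}\quad\text{for all $I\subseteq S$ with $|I|\le2$}.
\]
Let $N_0=c_1/(\delta\log n)^2$ for a small absolute constant $c_1$.

\smallskip\noindent\textbf{Few hits keep the run good.}
We claim that for every $S$, with $P_S$-probability $1-o(1)$, every time by which at most $N_0$ hits have occurred is good.

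Given $\xi_a$, the successive answers to hits on $\phi_a$ are independent with mean $\theta\xi_a$. By Hoeffding's inequality, with probability $1-o(1)$, for all $a,h\le Q$ the first $h$ of them have a sum $M$ with $|M|\le\theta h+\sqrt{6h\log n}$. On this event,
\begin{equation}\label{eq:tanh}
\tanh^2(\theta'M)\le\min\{1,\ 8\delta^2h^2+48\delta h\log n\}=O(\delta h\log n).
\end{equation}

Fix $I$, and for each feature query put $\Delta=m_S-m_{S\setminus I}$. An answer $y$ changes $\log(\Lambda_S/\Lambda_{S\setminus I})$ by $\log\frac{1+m_Sy}{1+m_{S\setminus I}y}$. Both means lie in $[-1/2,1/2]$. So this change has absolute value at most $2|\Delta|$, and its conditional mean, a KL divergence, is at most $2\Delta^2$. There are three kinds of feature query.
\begin{itemize}
\item If it is not a hit, then $\Delta=0$.
\item If its index is in $S\setminus I$, then $|M_{a,S}-M_{a,S\setminus I}|\le2$, so $|\Delta|\le4\delta$.
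\item If its index is in $I$, then \eqref{eq:tanh} gives $\Delta^2=O(\delta^2h\log n)$, where $h$ counts the earlier hits on this feature. This happens at most twice per feature.
\end{itemize}
Hence, on the event above and while there are at most $N_0$ hits, $\sum\Delta^2\le\gamma$ for some fixed $\gamma=O(\delta^2N_0\log n)=O(c_1/\log n)$.

Each $\Delta$ is determined before its answer, so we may stop the process just before $\sum\Delta^2$ would exceed $\gamma$. The stopped log-ratio has total drift at most $2\gamma=o(1)$. By the maximal Azuma--Hoeffding inequality with predictable ranges, its martingale part reaches $1/2$ with probability at most $e^{-1/(32\gamma)}$. This is at most $n^{-3}$ for small $c_1$. As $1/2+o(1)<\log2$, a union bound over $I$ proves the claim.

\smallskip\noindent\textbf{A good run makes few hits.}
Now let $S$ be a sample of rate $q$. Let $\mathcal G_u$ be the event that all times up to $u$ are good; it is determined by $(S,T_u)$. The posterior of $S$ is proportional to $\Pr[S]\Lambda_S$. Comparing each $S\supseteq I$ with $S\setminus I$ gives, for $1\le|I|\le2$,
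\begin{equation}\label{eq:post}
\Pr[I\subseteq S\text{ and }\mathcal G_u\mid T_u]\le2\Big(\frac q{1-q}\Big)^{|I|}\le3q^{|I|}.
\end{equation}
So the expected number of hits up to and including the first bad time is at most $3qQ$. By the claim and Markov's inequality,
\[
\Pr[\text{not }\mathcal G_Q]\le3qQ/N_0+o(1)=O(c)+o(1),
\]
where we used $n\delta^5\log^4n=1$. By \eqref{eq:post} with $|I|=2$, the probability that an entry query falls in $S\times S$ while the run is still good is at most $3q^2Q=O(c)$. Thus the true run equals the blind run except with probability $O(c)+o(1)$.

\smallskip\noindent\textbf{The blind run reveals little.}
Modify the blind run so that, after the first bad time, feature queries receive fresh uniform signs. This changes its law by $O(c)+o(1)$ in total variation. Let $Z_u=\E_S\Lambda_S$ and $Z'_u$ be the densities of the blind and modified transcripts with respect to $P_\emptyset$. Both are nonnegative $P_\emptyset$-martingales starting at $1$. Entry queries leave them unchanged, and at a feature query \eqref{eq:post} gives
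\[
|Z'_{u+1}-Z'_u|=\big|\E_S[\one_{\mathcal G_u}\Lambda_Sm_S]\big|\le3q\theta Z_u.
\]
Under $P_\emptyset$, the process $Z$ reaches $100$ with probability at most $0.01$. Stopped at that moment, $Z'$ has variance at most $Q(300q\theta)^2=O(Q/n)=o(1)$. Therefore the distance between the modified run and $P_\emptyset$ is $\E_\emptyset(1-Z'_Q)_+\le0.01+o(1)$. The three distances add up to less than $1/4$ when $c$ is small.
\end{proof}

These instances can be realized by shift-invariant kernels and their Fourier features. Take $x_i=e_i\in\R^n$. Let the frequency have $\zeta_i=0$ when $\phi(x_i)=1$, and $\zeta_i=\pm\pi$ with an independent sign otherwise. The resulting kernel is
\[
k(x,x+v)=\E_\xi\prod_i\big(\cos^2(\pi v_i/2)+\theta\xi\one[i\in S]\sin^2(\pi v_i/2)\big),
\]
which is nonnegative because odd powers of $\xi$ average to zero. Its Fourier feature at $x_i$ is $\sqrt2\,\phi(x_i)\cos\psi$, which reveals no more than $\phi(x_i)$.

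\subsection{Application to Kernel Alignment}

\begin{corollary}\label{cor}
Let $K,K'$ be $n\times n$ matrices of any two nice kernels with random features. Their alignment $\langle K,K'\rangle/\sqrt{\langle K,K\rangle\langle K',K'\rangle}$ can be approximated to a factor $1\pm\eps$ w.h.p.\ within the bounds of Theorem~\ref{thm:feat}.
\end{corollary}
\begin{proof}
Each of the three inner products is the sum of an entrywise product of two kernel matrices. The product kernel is nice by the Schur product theorem. A product of two independent features is a feature for it, and the fourth moments multiply.
\end{proof}

\section{Optimal Kernel Sum from Density Estimation}

\begin{theorem}\label{thm:kde}
Let $K$ be the matrix of a nice kernel with KDE exponent $p$ on $n$ points, and let $n^{-1/2}\le\eps<1$. We can compute $(1\pm\eps)s(K)$ w.h.p.\ in time
\[
\tO\Big(d(\sqrt n/\eps)^{1+p}+d\min\{\sqrt n/\eps^2,\ n^{1-p}/\eps^{4p}\}\Big).
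\]
\end{theorem}

We again use the estimator of Section~\ref{sec:est}, now with $\eta\approx\eps$ and a different filter.

\subsection{A Filter with Fast Membership Tests}

\begin{lemma}\label{lem:kfilter}
For $1\le R\le\sqrt t$, there is an $R$-filter that w.h.p.\ takes time $\tO(d(n/R)^{1+p})$ to prepare and time $\tO(d(t/R^2)^p)$ per membership test.
\end{lemma}
\begin{proof}
We first describe how to estimate $h_i=K(\{i\},H)$ for a set $H$. Let $T$ be a sample of $H$ of rate $\alpha=\min\{1,C\log n/R\}$, for a large constant $C$. By Chernoff bounds, w.h.p.\ $|T|=\tO(1+|H|/R)$ and $h_i/2-R\le K(\{i\},T)/\alpha\le2h_i+R$ for all $i$. Build a KDE structure on $T$ with $\mu=1/|T|$ and multiply its answers by $|T|/\alpha$; if $T$ is empty, answer $0$. As $1/\alpha\le R$, the results satisfy $h_i/2-R\le\hat h_i\le4h_i+3R$. Define $\Gamma(H)=\{i:\hat h_i\ge4R\}$. Any coins used by the query for $i$ are regarded as fixed in advance and revealed on demand. Then w.h.p.
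\[
\{i:h_i\ge10R\}\subseteq\Gamma(H)\subseteq\{i:h_i\ge R/4\},
\]
and in particular $|\Gamma(H)|\le4t/R$.

Apply this twice, with independent randomness: let $H=\Gamma([n])$ and $F=\Gamma(H)$. To sample from $H$, we sample from $[n]$ and test each index using the first structure. Preparation thus involves $\tO(n/R)$ points and queries, each costing $\tO(d(n/R)^p)$. The second structure holds only $\tO(t/R^2)$ points, which gives the membership time.

W.h.p.\ $|F|\le4t/R$, rows outside $H$ have $r_i<10R$, and rows outside $F$ have $h_i<10R$. Lemma~\ref{lem:key} with $\tau=0$ then gives
\[
\sum_{i\notin F}r_i^2\le10Rs+e^{10}\sum_{i\in H}r_i^2e^{-h_i/R}=O(tR).
\]
Both quantities in the definition of a filter are always at most $n^3$, so the failure event contributes negligibly to their expectations.
\end{proof}

\subsection{Approximating the Weighted Sum}

\begin{lemma}\label{lem:bil}
Let $y,z\in[0,1]^n$ each have at most $m$ nonzero coordinates, taking $O(\log n)$ distinct values, and let $B=y^TKz$. There is an estimator with mean $B$ and variance $O(B)$ that we can compute w.h.p.\ in expected time $\tO(d(m+B)m^p)$.
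\end{lemma}
\begin{proof}
Round $m$ up to a power of two. Estimate the contribution of entries $K_{ij}\le1/m$ from $m$ uniform pairs in the product of the supports. The variance is at most $m\sum_{K_{ij}\le1/m}(y_iz_jK_{ij})^2\le B$.

Split the other entries into $O(\log^3n)$ classes, estimated independently. A class is given by nonzero values $\alpha,\beta$ and a power of two $\sigma\in[1/m,1/2]$. It consists of the entries in $(\sigma,2\sigma]$ with row in $U=\{i:y_i=\alpha\}$ and column in $V=\{j:z_j=\beta\}$. Give each row in $U$ and each column in $V$ an independent uniform color out of $N=\lceil1/(\alpha\beta\sigma)\rceil$. The estimate is $N\alpha\beta$ times the sum of the entries of the class whose row and column have the same color. It is unbiased. The events that the colors agree are pairwise independent, so its variance is at most
\[
N\sum(\alpha\beta K_{ij})^2\le4\sum\alpha\beta K_{ij},
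\]
with both sums over the class. These variances add up to at most $4B$.

It remains to list the relevant entries. For a color $c$, let $U_c,V_c$ be its rows and columns. W.h.p.\ $|V_c|=O(m/N+\log n)=\tO(m\sigma)$. Build a balanced binary tree on each nonempty $V_c$. At each node $P$, build a KDE structure with $\mu=\sigma/(2|V_c|)$, so that $1/\mu=\tO(m)$. For a row $i$, it yields a value between $K(\{i\},P)$ and $2K(\{i\},P)+\sigma/2$. Search the tree for each $i\in U_c$, expanding a node when this value exceeds $\sigma$ and reading the entries at the leaves reached. This finds all entries above $\sigma$.

An expanded node has $K(\{i\},P)>\sigma/4$. So the expected number of expansions at any one depth, over all rows and colors, is at most
\[
\frac4\sigma\,\E\sum_cK(U_c,V_c)=\frac{4K(U,V)}{N\sigma}\le4\alpha\beta K(U,V)\le4B.
\]
We therefore make $\tO(m+B)$ queries of cost $\tO(dm^p)$ each. Building the trees takes time $\tO(dm^{1+p})$.
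\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kde}]
Let $M=\sqrt n/\eps$ and note that $\eps^{-2}\le M$. Choose $J$ with $\eta=2^{-J}\in[\eps,2\eps)$. Then $R_J=\eta\sqrt t\ge1$ and $q_J=1/(\eta\sqrt t)$. Draw $w,w'$ with depth $J$, accuracy $\eta$ and the filters of Lemma~\ref{lem:kfilter}. Apply Lemma~\ref{lem:bil} to $y=q_Jw$ and $z=q_Jw'$, and divide the result by $q_J^2$.

This is an unbiased estimator of $s$. Since $\E B=q_J^2s$, Lemma~\ref{lem:var} with $\gamma=1$ bounds its variance by
\[
O(\eta^2t^2\log n)+t/q_J^2+O(\E B)/q_J^4=O(\eps^2t^2\log n).
\]
The mean of $O(\log n)$ copies is therefore a trial. Its cost has three parts.

\smallskip\noindent\textbf{Preparing the filters.} As $n/R_\ell\le M$, this takes time $\tO(dM^{1+p})$.

\smallskip\noindent\textbf{The weighted sum.} Each support has expected size $nq_J+O(J/\eta^2)=\tO(M)$, and $\E B\le\eta^{-2}\le M$. By Markov's inequality, with probability $0.99$ all copies have $m,B=\tO(M)$. Lemma~\ref{lem:bil} then takes time $\tO(dM^{1+p})$.

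\smallskip\noindent\textbf{Membership tests.} Level $\ell$ makes $nq_{\ell-1}$ tests in expectation, for a cost of
\[
\tO\big(d\cdot4^{p\ell}\min\{n,\ 2^{-\ell}\sqrt n/\eps^2\}\big).
\]
If $p\le1/2$, this is $\tO(d\sqrt n/\eps^2)$. It is also $\tO(dn^{1-p}/\eps^{4p})$, because $\min\{a,b\}\le a^{1-2p}b^{2p}$. If $p>1/2$, then $2^\ell\le1/\eps$ bounds it by $\tO(dM\eps^{-2p})\le\tO(dM^{1+p})$.

\smallskip
Lemma~\ref{lem:guess} completes the proof.
\end{proof}

\subsection{Lower Bound}

A \emph{black-box reduction} must work for every nice kernel matrix, which it accesses in three ways. It may read an entry at cost $1$. It may build a KDE structure on $m$ input points, with threshold $\mu$ and relative accuracy $\eta\le1$, at cost $m/(\mu^p\eta^2)$. It may query that structure at an input point at cost $1/(\mu^p\eta^2)$. These are the prices in \cite{BIMW}, without the factor $d$. The algorithm of Theorem~\ref{thm:kde} is such a reduction.

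\begin{theorem}\label{thm:kdelb}
Let $n^{-1/2}\le\eps\le\eps_0$ for a small constant $\eps_0$. A black-box reduction that computes $(1\pm\eps)s(K)$ with probability $3/4$ has cost $\tilde\Omega\big((\sqrt n/\eps)^{1+p}+\min\{n,\sqrt n/\eps^2\}\big)$.
\end{theorem}
\begin{proof}
By \cite[Theorem 7]{BEMT}, approximating $\|A\|_F^2$ to a factor $1\pm\eps$ with probability $2/3$, for PSD $A$, requires $\Omega(\min\{n/\eps^2,n^2\})$ entries. The hard instances there have unit diagonal. So the entrywise square $A\circ A$ is a nice kernel matrix with sum $\|A\|_F^2$, and the same bound holds for $s(K)$.

Take a reduction of cost $T$. We can answer each KDE query w.h.p.\ by reading $\min\{m,\tO(1/(\mu\eta^2))\}$ entries, either exhaustively or by uniform sampling. The structure has been paid for, so $m\le T\mu^p$. Up to logarithmic factors, the number of entries read per unit of cost is at most
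\[
\min\{T\mu^{2p},\mu^{p-1}\}\le(T\mu^{2p})^{\frac{1-p}{1+p}}(\mu^{p-1})^{\frac{2p}{1+p}}=T^{\frac{1-p}{1+p}}.
\]
Thus $\tO(T^{2/(1+p)})\ge n/\eps^2$, which gives the first term.

The second term is the sampling bound of \cite{SSX}; we include an argument that allows adaptivity. By monotonicity, assume $\eps\ge Cn^{-1/4}$ for a large constant $C$. Mark each index independently with probability $\beta/\sqrt n$. Let $K$ be all ones on the marked indices and the identity elsewhere. With probability $0.99$ we have $s=(1+\beta^2\pm\eps)n$, so the reduction distinguishes $\beta=1$ from $\beta=1+5\eps$. Its view can be simulated from the marks of the at most $2T$ indices it touches. Each mark contributes $O(\eps^2/\sqrt n)$ to the KL divergence, so $T=\Omega(\sqrt n/\eps^2)$.
\end{proof}

\section{Conclusion}

Random features are enough to estimate the kernel sum in sublinear time, and for constant $\eps$ the number of evaluations required is $\tilde\Theta(n^{4/5})$. Our running time reaches this exponent only if $\omega=2$, and we do not know whether fast matrix multiplication can be avoided. With KDE, the black-box complexity is now determined up to logarithmic factors for $\eps\ge n^{-1/4}$. Below that range, we have not shown that the term $n^{1-p}/\eps^{4p}$ is necessary. Both lower bounds concern oracle access, so they do not limit algorithms that exploit the geometry of a particular kernel.

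\end{document}
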